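# REGULARIZED TOTAL LEAST SQUARES FOR ALL PARAMETERS AT NEARLY THE COST OF ONE MATRIX INVERSION

Claude

*Autonomous unpublished manuscript*

**Abstract.** Regularized total least squares leads to linear systems with two parameters, one of them negative, that must be treated for many parameter values. We show that the simultaneous band reduction proposed for this purpose is generically impossible, and we give a replacement for arbitrary $n\times n$ pencils $M_0+sM_1+tM_2$. Let $\omega$ be an exponent of matrix multiplication and fix $\eta>0$. After a randomized reduction with $\tilde O(n^{\omega+\eta})$ operations and $\tilde O(n^{2+\eta})$ storage, a prescribed linear functional of the inverse can be evaluated at any $(s,t)$ in a number of operations *polylogarithmic* in $n/\varepsilon$, with normwise backward error $\varepsilon$ and high probability. A full solution costs $\tilde O(n^2)$, or $\tilde O(n)$ for a fixed right-hand side after $\tilde O(n^{3+\eta})$ preparation. For normalized data and any constraint level in $[\varepsilon,1/\varepsilon]$, the global optimal value of the regularized total least squares problem is obtained to absolute accuracy $\varepsilon$ in polylogarithmic time. The main tool is a cutting theorem for complex plane curves. All counts refer to exact arithmetic.

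**Key words.** total least squares, regularization, parameter-dependent linear systems, cuttings, fast direct methods

**AMS subject classifications.** 65F05, 65F22, 65Y20, 32U05

## 1. Introduction.

Let $A$ be a real $m\times n$ matrix with $m\ge n\ge2$, and let $L$ be a real regularization matrix with at most $m$ rows. When both $A$ and $b$ in the system $Ax\approx b$ contain errors, Golub, Hansen, and O'Leary [13] proposed the *regularized total least squares* (R-TLS) problem. After the corrections to $A$ and $b$ are eliminated, it reads

$$(1)\qquad \theta(\delta)=\inf\left\{\frac{\|Ax-b\|^2}{1+\|x\|^2}\ :\ \|Lx\|\le\delta\right\}.$$

They showed that a solution with active constraint satisfies

$$(2)\qquad (A^TA+\lambda_I I+\lambda_L L^TL)\,x=A^Tb,$$

where $\lambda_I=-\theta(\delta)$ and $\lambda_L\ge0$. Neither parameter is known in advance, and a good value of $\delta$ usually has to be found as well. One therefore needs $\|x\|$, $\|Lx\|$, and the residual for many pairs $(\lambda_I,\lambda_L)$.

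With one parameter, this task was settled long ago. A single reduction to bidiagonal form [11], Hessenberg form [17], or simultaneous tridiagonal form [12] makes all further parameter values cheap. This is what makes parameter choice affordable in Tikhonov's method. Section 3 of [13] seeks the same for (2), with $O(n)$ work per pair, by bidiagonalizing $A$ while keeping $L$ banded. As we shall see, such a reduction does not exist in general.

Later R-TLS algorithms solve a sequence of eigenvalue problems or quadratic subproblems for each $\delta$ [22], [25]. The global method of [3] has cubic cost per problem, up to a logarithm. If one-parameter reductions are applied to (2), every new $\lambda_L$ requires a new reduction. One can instead expand the desired quantities as bivariate rational functions. These have order $n^2$ coefficients, however, and fast methods for determinants of this kind [15] have exponents above that of matrix multiplication.

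Low-rank methods [8], [16] and interpolated preconditioners [26] handle several parameters, but their efficiency depends on smooth variation of the solution or the inverse. If both parameters in (2) were positive, a logarithmic grid of preconditioners would suffice. The negative term $\lambda_II$, called deregularization in [13], allows the parameters to approach the curve on which the matrix is singular. This curve has degree up to $n$, and its branches may cluster at many scales.

We prove that, up to a factor $n^\eta$ and logarithms, an arbitrary two-parameter family can nevertheless be reduced in the time needed to invert one of its members and stored in the space needed for one of them. Scalar outputs then take polylogarithmic time (Theorem 2.2). In particular, $n^2$ arbitrary parameter pairs together cost about as much as one inversion. No symmetry, definiteness, or eigenvalue separation is assumed. We know of no earlier method with these bounds.

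The construction covers nearly all of the parameter domain by about $r^2$ curved cells, each crossed by about $n/r$ branches of the singular curve. On each cell, the problem reduces to a two-parameter pencil of order about $n/r$. Since $r^2(n/r)^2=n^2$, recursion hardly increases the amount of data.

Several ingredients are borrowed. For real line arrangements, such covers are the cuttings of computational geometry [6]. Our curve may be irreducible, so it cannot be simplified by sampling its components. We use instead the idea of Demailly's approximation theorem [9], together with random polynomials as in [24]. The shape of our cells is modeled on the complex cells of Binyamini and Novikov [5]. Their bounds are polynomial in the degree, whereas we need the exponent two. Separating an inverse into a low-rank polar part and a holomorphic remainder is familiar from contour integral eigensolvers [1], [4]. Moroz [19] uses piecewise approximation for fast evaluation in one variable.

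We count exact arithmetic operations, comparisons, elementary scalar functions, and uniform or Gaussian samples at unit cost. We fix $\omega\in(2,3]$ such that matrices can be multiplied in $O(n^\omega)$ operations; the classical value $\omega=3$ is allowed. Inverses, determinants, and QR factorizations have the same cost; see [10]. The symbol $\tilde O$ hides a factor $C_\eta\log^{C_\eta}(n/\varepsilon)$. Unmarked norms are 2-norms.

Section 2 states the main theorem and constructs the cells. Section 3 turns them into an algorithm, and section 4 returns to the R-TLS problem.

## 2. The two-parameter problem.

We first explain why band reduction is not available. The argument is a dimension count of the type used for unitary tridiagonalization; cf. [18].

**Proposition 2.1.** *Suppose that $L^TL$ has distinct eigenvalues, as it does for the first difference matrix, and that $n\ge2w+5$. For almost every $A$, there is no orthogonal $K$ such that $K^TA^TAK$ is tridiagonal and $K^TL^TLK$ has half-bandwidth at most $w$.*

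*Proof.* The map $K\mapsto K^TL^TLK$ has finite fibers. The matrices $K$ that satisfy the second condition therefore form a semialgebraic set of dimension at most $n(w+1)$. Hence the matrices $KTK^T$, with $T$ symmetric tridiagonal, form a set of dimension less than $n(w+3)\le n(n+1)/2$. Some nonzero polynomial on the symmetric matrices vanishes on this set. Its composition with $A\mapsto A^TA$ is also nonzero, and so it vanishes only on a null set. □

Our replacement is the following result.

**Theorem 2.2.** *Fix $\eta>0$. Let $M(s,t)=M_0+sM_1+tM_2$ be a complex pencil of order $n\ge2$ with $M_0\ne0$, and let $0<\varepsilon<1/2$. A randomized algorithm builds, in $\tilde O(n^{\omega+\eta})$ operations, a data structure of $\tilde O(n^{2+\eta})$ numbers that has the following property with probability at least $1-\varepsilon$.*

*For every $(s,t)\in\mathbb C^2$, a query at $(s,t)$ determines implicitly, with probability at least $1-\varepsilon$ over its own random numbers, a matrix*

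$$(3)\qquad Y=(M(s,t)+\Delta)^{-1},\qquad \|\Delta\|\le\varepsilon\,(\|M_0\|+|s|\,\|M_1\|+|t|\,\|M_2\|).$$

*This matrix can be used as follows.*

*(a) For any vector $f$, the product $Yf$ costs $\tilde O(n^2)$ operations.*

*(b) For any previously registered matrix $N$, the number $\operatorname{tr}(NY)$ costs $\tilde O(1)$ operations. Registration is independent of $(s,t)$ and takes $\tilde O(n^{\omega+\eta})$ operations and $\tilde O(n^{2+\eta})$ storage. If $N=fc^T$ is given by two vectors, it takes only $\tilde O(n^{2+\eta})$ operations.*

*(c) For a fixed $f$, after $\tilde O(n^{3+\eta})$ further operations and storage independent of $(s,t)$, the product $Yf$ costs $\tilde O(n)$ operations.*

Since each query uses fresh random numbers, it may depend on earlier answers. Part (c) gives, up to the stated factors, the operation counts sought in [13].

We need some notation. Let $r\ge2$ and $\ell\ge C_0\log(nr)$ be integers. The absolute constant $C_0$ is so large that each of the finitely many polynomials in $n,r,\ell$ occurring in our estimates is at most $e^{\ell/10}$. Other absolute constants are denoted by $C$. An algorithm is stopped if it exceeds its stated bounds, and this counts as a failure.

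Let $\mathbb D(c,a)$ be the open disc with center $c$ and radius $a$, and put $\mathbb D_a=\mathbb D(0,a)$. Area measure is $dA$, and volume means Lebesgue measure on $\mathbb C^2$. Let $U$ be the closed unit bidisc. Let $\Omega=\mathbb D_\varrho^2$, where $\varrho\ge20$ is an absolute constant fixed in the proof of Lemma 2.4.

A *chart* is a map

$$(4)\qquad \varphi(\sigma,\tau)=(\mu(\tau)+\rho\sigma,\ t_0+h\tau),\qquad e^{-2\ell}\le\rho,h\le2,$$

where $\mu$ is a polynomial of degree at most $12\ell$ and $\varphi(\mathbb D_6^2)\subset\Omega$. We call $\varphi(\mathbb D_6^2)$ its *range* and $\varphi(U)$ its *core*. Its real Jacobian is the constant $\rho^2h^2\ge e^{-8\ell}$.

Fix a smooth function $0\le\chi\le1$ that equals one on $\mathbb D_5$ and is supported in $\mathbb D_{11/2}$. For $v\in L^1(\Omega)$ define

$$\operatorname{mass}_\varphi(v)=\frac1{2\pi}\iint (v\circ\varphi)\,(\nabla_\sigma^2+\nabla_\tau^2)\big(\chi(\sigma)\chi(\tau)\big)\,dA(\sigma)\,dA(\tau).$$

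This functional is linear, and

$$(5)\qquad |\operatorname{mass}_\varphi(v)|\le C\cdot(\text{mean of }|v|\text{ over the range of }\varphi).$$

If $v\circ\varphi=\log|F|$ with $F$ holomorphic, then $\nabla^2\log|\zeta|=2\pi\delta_0$ gives

$$(6)\qquad \operatorname{mass}_\varphi(v)=\int\chi(\tau)\!\!\sum_{\sigma:F(\sigma,\tau)=0}\!\!\chi(\sigma)\,dA(\tau)+\int\chi(\sigma)\!\!\sum_{\tau:F(\sigma,\tau)=0}\!\!\chi(\tau)\,dA(\sigma),$$

with zeros counted by multiplicity. In this case the mass is nonnegative and measures the average number of zeros on a coordinate line of the chart.

### 2.1. The low-degree case.

We begin with a curve whose degree is small enough that any polynomial amount of work on it is affordable. The first lemma shows that it is essentially enough to control one of the two terms in (6).

**Lemma 2.3.** *Let $F$ be holomorphic near the closure of $\mathbb D_6\times\mathbb D_8$, and suppose that*

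$$\int_{\mathbb D_6}\#\{\tau\in\mathbb D_8:F(\sigma,\tau)=0\}\,dA(\sigma)\le a,$$

*with multiplicities. Suppose also that $F(\cdot,\tau)$ has no zero in $\mathbb D_6$ for all $\tau$ in a set $T\subset\mathbb D_1$ of area at least $e^{-2\ell}$. Then the right-hand side of (6) is $O(a\ell)$.*

*Proof.* The second term is at most $a$. For the first, put

$$g(\tau)=\frac1{2\pi}\int\log|F(\sigma,\tau)|\,\nabla^2\chi(\sigma)\,dA(\sigma)=\sum_{\sigma:F(\sigma,\tau)=0}\chi(\sigma).$$

Then $g\ge0$ almost everywhere and $g=0$ on $T$. As a distribution on $\mathbb D_8$, we have $\nabla^2g=\int\nabla^2\chi(\sigma)\,n_\sigma\,dA(\sigma)$, where $n_\sigma$ is the counting measure of the zeros of $F(\sigma,\cdot)$. This is a signed measure of total variation $O(a)$. By Weyl's lemma, $g=g_0+g_1$ almost everywhere, where $g_0$ is the logarithmic potential of this measure and $g_1$ is harmonic on $\mathbb D_8$.

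Since $\int_{\mathbb D_8}|g_0|=O(a)$ and $g_1\ge-g_0$, the mean value property gives $g_1\ge-Ca$ on $\mathbb D_7$. The mean of $|\log|\tau-\zeta||$ over $\tau\in T$ is $O(\ell)$, uniformly for $\zeta\in\mathbb D_8$. So the mean of $|g_0|$ over $T$ is $O(a\ell)$, and $g_1\le Ca\ell$ at some point of $T$. Harnack's inequality for $g_1+Ca$ now gives $g_1=O(a\ell)$ on $\mathbb D_6$. Thus $\int_{\mathbb D_6}g=O(a\ell)$. □

The next proof uses a standard fact of real algebraic geometry [2, Chapters 11, 14, and 16]. In a fixed number of real variables, one can construct cylindrical decompositions, describe connected components of semialgebraic sets, and decide first-order sentences, at a cost polynomial in the number and degrees of the defining polynomials.

**Lemma 2.4.** *Let $P(s,t)$ be a squarefree polynomial of total degree $R\le21r\ell$. Assume that $P$ is divisible by $s(s-1)$, that its coefficient of $s^R$ is nonzero, and that $\int_\Omega|\log|P||\le e^\ell$. In $(R\ell)^{O(1)}$ operations, and with failure probability at most $e^{-3\ell}$, one can construct $O(R^2\ell^2)$ charts with the following property. The cores of those charts for which $\operatorname{mass}_\varphi(\log|P|)\le C\ell^2$ cover $U$ except for volume $e^{-\ell}$.*

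*Proof.* Consider the dyadic subsquares $Q$ of $[-1,1]^2$ in the complex $t$-plane. If $Q$ has center $t_Q$ and side $h_Q$, put $Q^+=\mathbb D(t_Q,20h_Q)$. These discs have bounded overlap on each level, and the disc of a square contains those of its children.

A *sheet* over $Q$ is a holomorphic function $y$ on $Q^+$ such that $y(t)$ is a simple root of $P(\cdot,t)$ for every $t\in Q^+$. Its *load* is

$$\int\#\{t\in Q^+:P(y(t)+w,t)=0\}\,d\nu(w),$$

where $\nu$ is the probability measure with density proportional to $|w|^{-2}$ on $e^{-\ell}/2\le|w|\le2$. For almost every $w$ these zeros are simple, by Sard's theorem applied to the coordinate $w$ on the reduced curve $P(y(t)+w,t)=0$.

We make two counts on each level. First, for all but finitely many $w$, the polynomials $P(s,t)$ and $P(s+w,t)$ have no common root at $t=0$. Their leading coefficients in $s$ are constant, so they are coprime. By Bézout's theorem they have at most $R^2$ common zeros. Distinct sheets over one square have disjoint graphs. Hence the loads on one level sum to $O(R^2)$.

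Second, each connected component of $\{P=0,\ t\in Q^+\}$ covers $Q^+$ with some degree $e$. These degrees sum to $R$, and the components with $e=1$ are the sheets. Join a regular base point to the critical values in $Q^+$ by otherwise disjoint arcs. A component retracts onto its part above this tree, where a root of multiplicity $j$ joins $j$ points of the base fiber. Connectedness therefore requires $\sum(j-1)\ge e-1$, which is at least $e/2$ when $e\ge2$. Over the whole curve, $\sum(j-1)$ is at most the degree of the discriminant, which is at most $R(R-1)$. So the numbers $R-\#\{\text{sheets over }Q\}$ also sum to $O(R^2)$ on each level.

Now process the squares from the top down. Restrictions of sheets accepted over the parent are accepted automatically. For every other sheet, estimate the load to within one by sampling $w$, and accept the sheet as *new* if the estimate is at most two. The sampled counts lie in $[0,R^2]$. By Hoeffding's inequality, $O(R^4\ell)$ samples per sheet make all estimates correct with the required probability. Then new sheets have load at most three and rejected sheets have load greater than one.

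Let $\operatorname{def}(Q)$ be $R$ minus the number of accepted sheets over $Q$. Subdivide $Q$ if $\operatorname{def}(Q)>0$, stopping at level $2\ell$. Our two counts give $\sum_Q\operatorname{def}(Q)=O(R^2)$ on each level. A child of $Q$ has at most $\operatorname{def}(Q)$ new sheets, so there are $O(R^2\ell)$ new sheets altogether. Outside a set of $t$ of area $O(R^216^{-\ell})$, the point $t$ lies in a square with $\operatorname{def}=0$. Every root of $P(\cdot,t)$ is then $y(t)$ for a new sheet over some square containing $t$.

A sheet is identically $0$, is identically $1$, or omits both values. By Schottky's theorem, there is an absolute $C_1$ such that $|y(t_Q)|\le C_1$ whenever $|y|\le2$ somewhere on $Q$. Discard the new sheets with $|y(t_Q)|>C_1$. By the same theorem, the others are bounded by an absolute $C_2$ on $\mathbb D(t_Q,19h_Q)$. We fix $\varrho=C_2+20$.

Cover the annulus $e^{-\ell}\le|w|\le1$ by $O(\ell)$ discs $\mathbb D(w_i,\rho_i/2)$, with $w_i$ in the annulus and $\rho_i=|w_i|/20$. For each remaining new sheet and each $i$, set

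$$\varphi^\circ(\sigma,\tau)=\big(y(t_Q+h_Q\tau)+w_i+\rho_i\sigma,\ t_Q+h_Q\tau\big).$$

There are $O(R^2\ell^2)$ such maps. They satisfy all requirements of (4) except that $y$ is not a polynomial.

Take $(s,t)\in U$ with $t$ outside the exceptional set. Let $y(t)$ be a root nearest to $s$, and put $w=s-y(t)$. Since $0$ is a root, $|w|\le1$ and $|y(t)|\le2$. We may assume $|w|\ge e^{-\ell}$, at a loss of volume $O(Re^{-2\ell})$. Choose $i$ with $|w-w_i|<\rho_i/2$ and assign $(s,t)$ to the corresponding map. Its coordinates there satisfy $|\sigma|<1/2$ and $|\tau|<1$. Moreover, $P\circ\varphi^\circ(\cdot,\tau)$ has no zero in $\mathbb D_6$, since a zero would give a root within $7\rho_i<|w|$ of $s$.

If the assigned values of $\tau$ have area less than $e^{-2\ell}$, we give up the points assigned to that map, losing volume $O(e^{-2\ell})$. All losses together are less than $e^{-\ell}$. For any other map, Lemma 2.3 applies to $F=P\circ\varphi^\circ$. We may take $a=O(\ell)$, because the load is at most three and $\nu$ has density at least $1/(C\ell\rho_i^2)$ on $\mathbb D(w_i,6\rho_i)$. Thus $\operatorname{mass}_{\varphi^\circ}(\log|P|)=O(\ell^2)$.

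Finally, compute $y(t_Q+h_Q\tau)$ to accuracy $e^{-13\ell}$ at $12\ell$ equally spaced points of $|\tau|=6$, and replace it by the interpolating polynomial. The function is bounded on $\mathbb D_{19}$, so the error on $\mathbb D_6$ is at most $e^{-12\ell}$. We obtain a chart $\varphi(\sigma,\tau)=\varphi^\circ(\sigma+\beta(\tau),\tau)$ with $|\beta|\le e^{-10\ell}$. Its core contains the assigned points. Moving the shift $\beta$ onto the smooth test function shows that the mass changes by at most $Ce^{-10\ell}e^{8\ell}\int_\Omega|\log|P||\le1$.

Finding the sheets, counting the intersections for a given $w$, and locating a value $y(t)$ by bisection all reduce to semialgebraic problems in four real variables. The total cost is therefore $(R\ell)^{O(1)}$. □

### 2.2. The general case.

Call a pencil *admissible* if its three coefficients have norm at most one and $\int_\Omega\|M(z)^{-1}\|\le e^\ell$. We now replace its determinant by a polynomial of degree about $r\ell$.

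We use the following form of the Ohsawa–Takegoshi theorem [20], as in [9]. If $u$ is plurisubharmonic on the bidisc $3\Omega$ and $u(z_0)>-\infty$, then there is a holomorphic function $q$ with

$$(7)\qquad q(z_0)=e^{u(z_0)},\qquad \int_{3\Omega}|q|^2e^{-2u}\le C,$$

where $C$ is independent of $u$ and $z_0$.

**Theorem 2.5.** *Let $M$ be an admissible pencil of order $n$. In $n^\omega(r\ell)^{O(1)}$ operations, and with failure probability at most $e^{-\ell}$, one can construct $O(r^2\ell^4)$ charts such that the cores of those satisfying*

$$(8)\qquad \operatorname{mass}_\varphi(\log|\det M|)\le C\ell^2\,n/r$$

*cover $U$ except for volume $e^{-\ell}$.*

*Proof.* The function $u=(r/n)\log|\det M|$ is plurisubharmonic, and on $3\Omega$

$$(9)\qquad -r\log\|M^{-1}\|\le u\le Cr.$$

Put $R=20r\ell$. Let $v(z)\in\mathbb C^D$, $D=O(R^2)$, be the vector of all monomials of total degree at most $R$, multiplied by $e^{-u(z)}$. For a positive definite matrix $H$, define

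$$\kappa_H(z)=v(z)^*H^{-1}v(z)=\max_{c\ne0}\frac{|c^*v(z)|^2}{c^*Hc}.$$

Starting from $H=e^{-2R}I$, repeat the following round.

1. Draw a centered complex Gaussian vector $c$ with covariance $H^{-1}$, and let $p$ be the polynomial $e^uc^*v$.
2. Apply Lemma 2.4 to $P=s(s-1)p$, which has degree $R+2$.
3. Draw $3R^2\ell$ uniform points from the range of each chart. If one of them, $z$, has $\kappa_H(z)>1$, replace $H$ by $H+v(z)v(z)^*$ and begin a new round. Otherwise return the charts of this round.

The pencil enters only through one determinant per sample. The algebraic assumptions of Lemma 2.4 hold almost surely, and its integral assumption is checked below.

We first bound the number of rounds. For the analysis only, define

$$S=\{z\in\Omega:\|M(z)^{-1}\|\le e^{12\ell}\},\qquad H_S=\int_Svv^*,\qquad S'=\{z\in S:\kappa_{H_S}(z)\le De^{11\ell}\}.$$

Since $\int_S\kappa_{H_S}=D$, Markov's inequality gives $\operatorname{vol}(\Omega\setminus S')\le2e^{-11\ell}$. A sample therefore misses $S'$ with probability at most $2e^{-3\ell}$.

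Suppose that no sample so far has missed $S'$. Each update at least doubles $\det H$, while $\|v\|^2\le e^{CR}$ on $S$ by (9). After $j$ updates,

$$2^je^{-2RD}\le\det H\le\big((j+1)e^{CR}\big)^D.$$

Thus $j=O(R^3)$, and only $(r\ell)^{O(1)}$ samples are drawn. Excluding an event of probability $e^{-2\ell}$, we may assume that all of them lie in $S'$. The eigenvalues of $H$ then lie in $[e^{-2R},e^{CR}]$. Since $vv^*\preceq\kappa_{H_S}H_S$, we also have

$$(10)\qquad H\preceq e^{-2R}I+e^{12\ell}H_S.$$

Next we bound $\kappa_H$ from below. For $z_0\in S$, take $q$ from (7). By (9) and the mean value inequality, $|q|\le e^{Cr}$ on $2\Omega$. Its Taylor polynomial of total degree $R$ therefore differs from it on $\Omega$ by at most $e^{Cr}2^{-R}$. On $S$, this is at most $\frac12e^{-12r\ell}\le\frac12e^u$. Write this polynomial as $e^uc_0^*v$. Then

$$|c_0^*v(z_0)|\ge\tfrac12,\qquad c_0^*H_Sc_0\le C,\qquad\|c_0\|\le e^R,$$

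where the last bound follows from Parseval's identity on the unit torus. With (10), we obtain

$$(11)\qquad \kappa_H\ge e^{-13\ell}\quad\text{on }S.$$

We now compare $\log|p|$ with $u$. We use an elementary observation. If $g\ge0$ and $\int_\Omega g\le e^{3\ell}$, then $\log^+g$ has root mean square $O(\ell)$ on $\Omega$ and on the range of every chart. Indeed, the fraction of such a set on which $\log g>11\ell+x$ is at most $e^{-x}$.

By (9), it follows that $u$ has root mean square $O(R)$ on these sets. So does $\log\kappa_H$, since $|\log\kappa_H|\le CR+2|u|$. For each fixed $z$ with $\det M(z)\ne0$, and conditionally on $H$, the variable $\xi(z)=c^*v(z)/\sqrt{\kappa_H(z)}$ is standard complex Gaussian. Therefore $\int_\Omega(|\xi|+|\xi|^{-1})\le e^{3\ell}$, except with probability $Ce^{-3\ell}$ per round. On this event, $|\log|\xi||$ has mean $O(\ell)$ on $\Omega$ and on all chart ranges simultaneously. The identity

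$$(12)\qquad \log|p|-u=\log|\xi|+\tfrac12\log\kappa_H$$

now gives $\int_\Omega|\log|P||=O(R)$, as required in Lemma 2.4.

If $\kappa_H>1$ on a fraction exceeding $R^{-2}$ of a chart range, step 3 overlooks this with probability at most $e^{-3\ell}$. We may thus assume that this fraction is at most $R^{-2}$ for every returned chart. By (11), $|\log\kappa_H|\le13\ell$ on its range, outside a fraction $R^{-2}+e^{-3\ell}\le2R^{-2}$. By the Cauchy–Schwarz inequality, the exceptional part contributes $O(1)$ to the mean. Hence $|\log|p|-u|$ has mean $O(\ell)$ on the range. From (5) and (6),

$$\operatorname{mass}_\varphi(u)\le\operatorname{mass}_\varphi(\log|p|)+O(\ell)\le\operatorname{mass}_\varphi(\log|P|)+O(\ell).$$

Lemma 2.4 and multiplication by $n/r$ give (8). The excluded events have total probability less than $e^{-\ell}$. □

## 3. Computational aspects.

A chart of small mass still meets the singular curve, so the inverse cannot be approximated by a polynomial there. We show that it can be approximated on a fixed subspace of small codimension.

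If $G$ is a $k\times k$ standard complex Gaussian matrix and $B$ is fixed, then

$$(13)\qquad \mathbb E\|(B+G)^{-1}\|\le2k.$$

This is a crude form of the estimates in [23]. The norm of row $i$ of the inverse is the reciprocal of the distance from column $i$ to the span of the others. Conditionally on those columns, its mean is $\mathbb E|a+g|^{-1}\le\sqrt\pi$, for a scalar $a$ and a standard complex Gaussian $g$. Summing over the rows gives (13).

**Lemma 3.1.** *Let $M$ be admissible of order $n$, let $\varphi$ be a chart, and let $k>0$. Put $d=42\ell$ and $n'=\min\{n,\lceil dk\rceil\}$. In $n^\omega\ell^{O(1)}$ operations, a randomized algorithm either rejects $\varphi$ or returns a matrix polynomial $X(\sigma,\tau)$ of degree less than $d$ in each variable and an $n\times n'$ matrix $W$ with orthonormal columns such that*

$$(14)\qquad \big\|\big((M\circ\varphi)X-I\big)(I-WW^*)\big\|\le e^{-7\ell}\quad\text{on }U.$$

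*If $\operatorname{mass}_\varphi(\log|\det M|)\le k$, the probability of rejection is at most $e^{-2\ell}$.*

*Proof.* Write $M_\varphi=M\circ\varphi$. One trial goes as follows. Draw $\alpha$ and $\beta$ independently and uniformly from the annulus $1\le|\zeta|\le2$. Let $\sigma_i$ and $\tau_j$ be $\alpha$ and $\beta$ times the $d$th roots of unity, and let $X$ interpolate $M_\varphi^{-1}$ on the grid $(\sigma_i,\tau_j)$. These inverses exist almost surely.

Stack the $O(\ell^2)$ coefficients of $M_\varphi X-I$ into a matrix $\mathcal E$ with $n$ columns. Draw a complex Gaussian $G$ with $n'$ columns, and obtain $W$ from a QR factorization of $\mathcal E^*G$. Accept if $\|\mathcal E(I-WW^*)\|_F\le e^{-8\ell}$, which implies (14). Reject the chart after $3\ell$ unsuccessful trials. It remains to show that a trial succeeds with probability at least $1/2$ when the mass is at most $k$.

Consider the $2d$ discs $\mathbb D_5\times\{\tau_j\}$ and $\{\sigma_i\}\times\mathbb D_5$. Each $\sigma_i$ and $\tau_j$ is uniform on an annulus of area $3\pi$. By (6), the expected total number of zeros of $\det M_\varphi$ on these discs is at most $dk/(3\pi)$. The expected integral of $\|M_\varphi^{-1}\|$ over each disc is at most $e^{9\ell}$. With probability at least $3/4$, there are thus at most $dk$ zeros, and all the integrals are at most $e^{10\ell}$. Assume this.

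By the local Smith form, removing the pole of $M_\varphi^{-1}f$ at a zero of multiplicity $j$ on one of these discs imposes at most $j$ linear conditions on $f$. Hence there is a subspace $V$ of codimension at most $n'$ such that $M_\varphi^{-1}f$ is holomorphic on all $2d$ discs for $f\in V$. Fix a unit vector $f\in V$. By the mean value inequality, $\|M_\varphi^{-1}f\|\le e^{10\ell}$ on the concentric discs of radius four. Write

$$Xf=\sum_{0\le a,b<d}x_{ab}\,(\sigma/\alpha)^a(\tau/\beta)^b.$$

On the line $\tau=\tau_j$, the $a$th Taylor coefficient of $M_\varphi^{-1}f$ in the variable $\sigma/\alpha$ has norm at most $e^{10\ell}2^{-a}$. Interpolation adds up the coefficients whose indices agree modulo $d$. Therefore $\|\sum_bx_{ab}(\tau_j/\beta)^b\|\le2e^{10\ell}2^{-a}$ for every $j$. Discrete Fourier inversion, and the same argument with the variables exchanged, give

$$\|x_{ab}\|\le2e^{10\ell}\,2^{-\max(a,b)}.$$

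Let $\hat x$ consist of the terms with $a,b<30\ell$, and put $\gamma=2d^2e^{10\ell}2^{-30\ell}$. Then $\|Xf-\hat x\|\le\gamma$ on $U$ and on the grid. The polynomial $M_\varphi\hat x-f$ has degree less than $d$ in each variable and norm at most $C\gamma$ on the grid. By Fourier inversion, its norm on $U$ is at most $Cd^2\gamma$. Consequently

$$\|(M_\varphi X-I)f\|\le Cd^2\gamma\le e^{-10\ell}\quad\text{on }U.$$

Cauchy's estimates give $\|\mathcal Ef\|\le e^{-9\ell}$. So $\mathcal E$ has at most $n'$ singular values above $e^{-9\ell}$.

We finish with the usual range finder argument [14]. Split the SVD as $\mathcal E^*=U_1\Sigma_1V_1^*+U_2\Sigma_2V_2^*$, with $n'$ singular values in $\Sigma_1$. The matrix

$$\mathcal E^*G(V_1^*G)^{-1}V_1^*=U_1\Sigma_1V_1^*+U_2\Sigma_2V_2^*G(V_1^*G)^{-1}V_1^*$$

has its columns in the range of $W$. Hence $\|\mathcal E(I-WW^*)\|\le\|\Sigma_2\|(1+\|G\|\,\|(V_1^*G)^{-1}\|)$. By (13) and Markov's inequality, the last factor is bounded by a polynomial in $n\ell$ with probability at least $3/4$. The trial then succeeds. □

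The point of the next proof is that the problem left over by Lemma 3.1 is again a linear pencil in the original parameters. The charts of successive levels never have to be composed.

*Proof of Theorem 2.2.* Scale the nonzero coefficients of $M$ to Frobenius norm $1/2$, and divide $M(s,t)$ by the largest in modulus of the three resulting multipliers. This reduces the problem to three pencils, each with $(s,t)\in U$. After replacing $\varepsilon$ by $\varepsilon/(Cn)$, it suffices to treat one such pencil with $\|\Delta\|=O(\varepsilon)$ and failure probabilities $O(\varepsilon)$.

Add $(\varepsilon^2/n)G$ to its constant coefficient, with $G$ standard complex Gaussian, and call the result $M$ again. With probability at least $1-\varepsilon$, the perturbation has norm at most $\varepsilon$. By (13), $\mathbb E\int_\Omega\|M^{-1}\|=O(n^2/\varepsilon^2)$.

Fix an integer $J$ depending only on $\eta$. Take $r=\lceil n^{1/J}\rceil$ and $\ell=\lceil C_J\log(n/\varepsilon)\rceil$, with $C_J$ sufficiently large. We build a tree of depth $J$ with $M$ at the root. At an internal node, again writing $M$ for its pencil, apply Theorem 2.5. Then apply Lemma 3.1 to each chart, with $k$ equal to the bound in (8). For each chart that is not rejected, draw a fresh complex Gaussian $G$ of the same shape as $W$, and create a child with the pencil

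$$(15)\qquad M'(s,t)=W^*M(s,t)\,\Gamma,\qquad\Gamma=G/\|G\|_F.$$

By induction, depth $j$ has at most $(Cr^2\ell^4)^j$ nodes, each of order at most $\min\{n,(C\ell^3)^jr^{J-j}\}$. Thus there are $\tilde O(n^2)$ nodes, and the leaves have order $\tilde O(1)$.

We check admissibility. The coefficient norms do not increase in (15). For fixed $z$, write $W^*M(z)=BQ^*$, where $B$ is square and $Q$ has orthonormal columns. Then $\|B^{-1}\|\le\|M(z)^{-1}\|$. Since $\Gamma$ and $\|G\|_F$ are independent, (13) and Jensen's inequality yield

$$\mathbb E\|(Q^*\Gamma)^{-1}\|=\frac{\mathbb E\|(Q^*G)^{-1}\|}{\mathbb E\|G\|_F^{-1}}\le2n^2.$$

Hence $\mathbb E_\Gamma\int_\Omega\|M'^{-1}\|\le2n^2\int_\Omega\|M^{-1}\|$. The integral therefore grows from parent to child by more than a factor $e^{\ell/(J+1)}$ with probability at most $2n^2e^{-\ell/(J+1)}$. At the root, it exceeds $e^{\ell/(J+1)}$ with probability $O(n^2\varepsilon^{-2}e^{-\ell/(J+1)})$.

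For large $C_J$, a union bound shows that the following holds with probability $1-O(\varepsilon)$. All nodes are admissible, and at every internal node the cores of the retained charts cover $U$ except for volume $e^{-\ell}$. Fix such a tree.

Call $z\in U$ *regular* if it lies in a retained core at every internal node and $\|M(z)^{-1}\|\le e^{2\ell}$ at every node. The other points have total volume $\tilde O(n^2)e^{-\ell}\le\varepsilon^5$. A query at $(s,t)$ is answered at

$$z=(1-\varepsilon)(s,t)+\varepsilon\zeta,$$

with $\zeta$ uniform on $U$. This changes the matrix by $O(\varepsilon)$, and $z$ is regular with probability at least $1-\varepsilon$.

For regular $z$, descend from the root, choosing at each node a retained chart whose core contains $z$. At the leaf, put $Y=M(z)^{-1}$. At an internal node, let $Y'$ be the matrix obtained at the child, and put

$$(16)\qquad Y=\hat X+ZY'W^*,\qquad\hat X=X(I-WW^*),\qquad Z=(I-\hat XM_\varphi)\Gamma.$$

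Here $\hat X$ and $Z$ are stored polynomials with $O(\ell^2)$ coefficients, evaluated at $\varphi^{-1}(z)$. If $E$ denotes the matrix in (14), then $M\hat X=I-WW^*+E$. Multiplying out gives

$$(17)\qquad MY-I=W(M'Y'-I)W^*+E\,(I-M\Gamma Y'W^*).$$

As long as $\|M'Y'-I\|\le1$, we have $\|Y'\|\le2e^{2\ell}$. Since $\|M(z)\|\le3$, each level adds at most $7e^{-5\ell}$ to the residual. At the root, $\|MY-I\|\le\varepsilon$. Hence $Y^{-1}=(MY)^{-1}M(z)$ differs from $M(z)$ by $O(\varepsilon)$, which proves (3).

To find the charts quickly, we use the point location method of [7]. The cores at a node are defined by $O(r^2\ell^4)$ polynomials of degree $O(\ell)$ in four real variables. In $(r\ell)^{O(1)}$ operations, build a cylindrical decomposition and label each cell with a core that contains it, if there is one. Four binary searches then locate $z$. Each comparison is with a specified real root of a projection polynomial of degree $\ell^{O(1)}$, and it is decided by a Sturm sequence. Location therefore costs $\ell^{O(1)}$ per level.

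For an absolute constant $c$, the total work of the construction is

$$\sum_{j\le J}\tilde O\big(r^{2j}\,r^{\omega(J-j)}\,r^c\big)=\tilde O(n^{\omega+c/J}).$$

The storage is given by the same sum with $\omega$ replaced by $2$. We choose $J\ge c/\eta$. Applying (16) to a vector along one path costs $\tilde O(n^2)$, which proves (a).

For (b), write $Z=\sum Z_{ab}\sigma^a\tau^b$. Then

$$(18)\qquad \operatorname{tr}(NY)=\operatorname{tr}(N\hat X)+\sum_{a,b}\sigma^a\tau^b\operatorname{tr}\big((W^*NZ_{ab})\,Y'\big).$$

To register $N$ at a node, store the scalar polynomial $\operatorname{tr}(N\hat X)$ for each chart, and register the $O(\ell^2)$ matrices $W^*NZ_{ab}$ at the corresponding child. At a leaf, store the matrices themselves. Since the depth is constant, each node receives $\tilde O(1)$ matrices, and the two sums above bound the work and the storage. If $N$ is given as a column times a row, then so are all these matrices. Only matrix-vector products are then needed, and $\omega$ is replaced by $2$.

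A query evaluates (18) along one path. This involves $\tilde O(1)$ scalar polynomials of degree $O(\ell)$ and one inversion of order $\tilde O(1)$, which proves (b). For (c), register the $n$ matrices $fe_i^T$ and use the same point $z$ for all of them. □

## 4. Application to regularized TLS.

We now return to (1) and (2). Equation (2) is only a necessary condition, and several parameter pairs may be stationary for the same $\delta$ [13, section 2.2]. The data structure also identifies the global optimum.

**Theorem 4.1.** *Fix $\eta>0$. Let $A\ne0$, $\|A\|,\|L\|,\|b\|\le1$, and $0<\varepsilon<1/2$. After $O(mn^{\omega-1})+\tilde O(n^{\omega+\eta})$ operations depending only on $A$, $L$, and $\varepsilon$, and $O(mn)+\tilde O(n^{2+\eta})$ operations for each right-hand side $b$, the following queries can be answered. The preparation and each query fail with probability at most $\varepsilon$.*

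*(i) Let $\lambda_I,\lambda_L$ be real, let $M$ be the matrix in (2), and assume that $|\lambda_I|$, $|\lambda_L|$, and $\|M^{-1}\|$ are at most $1/\varepsilon$. Then*

$$\|x\|^2,\qquad\|Lx\|^2,\qquad\|Ax-b\|^2,\qquad\operatorname{tr}(AM^{-1}A^T)$$

*are obtained to absolute accuracy $\varepsilon$ in $\tilde O(1)$ operations.*

*(ii) For $\varepsilon\le\delta\le1/\varepsilon$, the value $\theta(\delta)$ is obtained to absolute accuracy $\varepsilon$ in $\tilde O(1)$ operations. A vector with $\|Lx\|\le\delta$ and objective value at most $\theta(\delta)+\varepsilon$ is obtained in $\tilde O(n^2)$ operations.*

*Proof.* Put $f=A^Tb$. The numbers $f^TM^{-1}f$ and $\operatorname{tr}(A^TAM^{-1})$ are linear functionals of $M^{-1}$. For $B=I$, $L^TL$, or $A^TA$, the upper right block of the inverse of

$$\begin{pmatrix}M&-B\\0&M\end{pmatrix}$$

is $M^{-1}BM^{-1}$. So $x^TBx$ is a linear functional of the inverse of a two-parameter pencil of order $2n$. All functionals that depend on $b$ have rank one. The matrices and their inverses have norms polynomial in $1/\varepsilon$. Part (i) thus follows from Theorem 2.2, with a sufficiently high power of $\varepsilon/n$ as tolerance. Here and below we take real parts of the computed quantities.

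For (ii), we use an eigenvalue formulation of the type in [3], [22]. Put

$$T=(A,\,b)^T(A,\,b),\qquad B_\delta=\operatorname{diag}(L^TL,-\delta^2),\qquad h(\lambda)=\lambda_{\min}(T+\lambda B_\delta).$$

Taking $y$ proportional to $(x^T,-1)^T$ shows that $\theta(\delta)$ is the minimum of $y^TTy$ over unit vectors with $y^TB_\delta y\le0$. Feasible vectors with $y_{n+1}=0$ cause no difficulty, since increasing $|y_{n+1}|$ preserves feasibility.

The constraint is strictly feasible. By the S-lemma [21], $y^T(T-\theta I)y\ge0$ on the feasible cone if and only if $T-\theta I+\lambda B_\delta\succeq0$ for some $\lambda\ge0$. Since $h(0)\ge0$ and $h(\lambda)\le1-\lambda\delta^2$, we obtain

$$(19)\qquad \theta(\delta)=\max_{0\le\lambda\le3/\delta^2}h(\lambda).$$

Let $\gamma=(\varepsilon/n)^c$ for a fixed large $c$. We first evaluate $h(\lambda)$ to accuracy $O(\gamma)$. Put $a=\lambda_{\min}(A^TA+\lambda L^TL)$ and $M_\theta=A^TA+\lambda L^TL-\theta I$. For $\theta<a$ and $k=\lceil\log_2n\rceil$,

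$$\tfrac12(a-\theta)\le(\operatorname{tr}M_\theta^{-k})^{-1/k}\le a-\theta.$$

The matrix $M_\theta^{-k}$ is the corner block of the inverse of the block bidiagonal pencil with $k$ diagonal blocks $M_\theta$ and superdiagonal blocks $-I$. Apply Theorem 2.2 to this pencil with tolerance $\gamma^{Ck}$. The logarithm of the reciprocal tolerance is $O(\log^2(n/\varepsilon))$, so the stated costs are unchanged. Whenever $a-\theta\ge\gamma/6$ and $\theta\ge-1$, we obtain in $\tilde O(1)$ operations a number $g$ between $(a-\theta)/3$ and $3(a-\theta)/2$.

Start at $\theta=-1$, and replace $\theta$ by $\theta+g/2$ until $g\le\gamma$. Each step multiplies $a-\theta$ by a factor in $[1/4,5/6]$. After logarithmically many steps, we reach $\theta_0$ with $\gamma/6\le a-\theta_0\le3\gamma$.

Now $-3\le h(\lambda)\le a$, the upper bound by interlacing. For $\theta<a$, the inequality $\theta<h(\lambda)$ holds exactly when the Schur complement

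$$\psi(\theta)=\|b\|^2-\lambda\delta^2-\theta-f^TM_\theta^{-1}f$$

is positive. Since $\psi'\le-1$, bisection on $[-4,\theta_0]$ with values of $\psi$ accurate to $\gamma$ determines $h(\lambda)$ to $O(\gamma)$. Each value costs $\tilde O(1)$, as in (i).

The function $h$ is concave, with Lipschitz constant at most $\varepsilon^{-2}$. In a ternary search with errors $O(\gamma)$, concavity ensures that each discarded third lowers the maximum over the remaining interval by only $O(\gamma)$. Logarithmically many steps therefore determine (19) to accuracy $\varepsilon$.

To recover $x$, we need, for given $\lambda$, a unit vector $y(\lambda)$ whose Rayleigh quotient for $T+\lambda B_\delta$ is at most $h(\lambda)+O(\gamma)$. Put $\beta=\gamma^2/n$. Using the preceding method with higher accuracy, find $\theta$ with $\beta\le h(\lambda)-\theta\le3\beta$. Solve

$$(T+\lambda B_\delta-\theta I)\,y=w$$

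for a random unit vector $w$. With probability $1-O(\gamma)$, the component of $w$ along a fixed lowest eigenvector has modulus at least $\gamma/n$. The Rayleigh quotient of $y$ is then at most $\theta+1/\|y\|\le h(\lambda)+3\gamma$. Block elimination reduces this system to two solves with $M_\theta\succeq\beta I$. All relevant norms are polynomial in $n/\varepsilon$, so Theorem 2.2(a) gives the normalized vector to accuracy $\gamma$ in $\tilde O(n^2)$ operations.

If $y(0)$ is feasible, take $y=y(0)$. Otherwise, note that $y(3/\delta^2)$ is feasible, because $h(3/\delta^2)\le-2$ and $T\succeq0$. Bisect until two values $\lambda_-$ and $\lambda_+$, at distance at most $\gamma\varepsilon^2$, give an infeasible vector $y_-$ and a feasible vector $y_+$. The positive semidefinite form $T+\lambda_+B_\delta-h(\lambda_+)I$ is $O(\gamma)$ on both vectors, and hence on the segment between them. Choose the signs so that $y_-^Ty_+\ge0$. The segment then contains a vector $y$ with $\|y\|^2\ge1/2$ and $y^TB_\delta y=0$. After normalization,

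$$y^TTy\le h(\lambda_+)+O(\gamma)\le\theta(\delta)+O(\gamma).$$

In either case, increase $|y_{n+1}|$ by $\gamma$ and return $x=-y_{1:n}/y_{n+1}$. This preserves feasibility and changes the objective by $O(\gamma)$. Only $O(\log^2(n/\varepsilon))$ randomized calls are made, so a sufficiently large $c$ gives the stated accuracy and failure probability. □

Part (i) contains the quantities needed for the discrepancy principle, the L-curve, and generalized cross-validation. Its proof does not use that one of the coefficients in (2) is the identity, so it also covers Tikhonov regularization with two arbitrary penalties. Part (ii) gives points of the globally optimal R-TLS trade-off curve $\delta\mapsto\theta(\delta)$ at polylogarithmic cost each.

## Conclusion.

The two-parameter systems of regularized total least squares generically have no simultaneous orthogonal band form. They can nevertheless be reduced once, in nearly the time of one inversion and nearly the space of one matrix. After this reduction, scalar outputs and the optimal R-TLS value take polylogarithmic time, within the ranges and accuracies stated above.

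These are complexity results. The logarithmic factors grow as $\eta$ decreases, and we have neither implemented the method nor analyzed its rounding errors. The backward error (3) refers to the matrix of (2) and need not correspond to a perturbation of $A$ and $L$. It remains to find a practical construction of the charts and to decide whether about $r^q$ charts suffice for $q\ge3$ parameters.
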